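# What one outbreak reveals about a stochastic compartmental model with over-dispersed partial observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Limits on consistent inference from a single epidemic are derived for stochastic compartmental models whose incidence is reported with a random, time-varying probability. The answer depends on whether transmission is also over-dispersed. If it is not, the complete record supports consistent estimation of at most two independent functions of the parameters when a fixed fraction of the population is initially infected, and at most three when the epidemic starts from index cases. This holds for every estimator and every time horizon, and rules out a general consistency theorem in the joint large population and time horizon regime. If the transmission rate carries independent multiplicative noise, such as gamma or log-normal noise, we show that the early growth phase alone determines the basic reproduction number, the whole generation interval distribution, and the shape of the delay from infection to the reported event. Neither the compartmental structure nor the two noise distributions need be known. We construct a consistent estimator, with the parametric rate in the number of observations at generic points of smooth families. We conclude with an SEIR model in which every estimator of $R_0$ is inconsistent almost everywhere, although arbitrarily weak transmission noise makes $R_0$ estimable.

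## 1 Introduction

Stochastic compartmental models describe an epidemic through the numbers of individuals in a few disease states, and are usually fitted to one under-reported incidence series. Such series often vary more from day to day than binomial reporting allows. Two remedies are in common use (Bretó et al., 2009; Stocks et al., 2020). *Observational* over-dispersion makes the reporting probability random, and *mechanistic* over-dispersion makes the transmission rate random.

For models with neither, Whitehouse et al. (2023) proved consistency of Poisson approximate likelihood estimators as the population size $n$ grows with the horizon $T$ fixed. Whitehouse (2025) extended the method to observational over-dispersion through the LawPAL algorithm. On the evidence of SIR simulations, that paper suggested that consistency might hold when $n$ and $T$ grow together, and left the proof and the identifiability conditions open. Behind this lies a question that does not depend on any algorithm: what can be estimated from one over-dispersed outbreak?

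The known obstacles mainly concern the early phase. The growth rate does not determine $R_0$ without the generation interval (Wallinga and Lipsitch, 2007), and noisy data from before the peak constrain SIR and SEIR parameters poorly (Melikechi et al., 2022; Sauer et al., 2022). Numerical studies find improvement once later phases are included (Karami et al., 2026). In the other direction, fluctuations can carry information that a mean curve lacks (Munsky et al., 2009; Browning et al., 2020). White and Pagano (2008) estimate $R_0$ jointly with the serial interval from counts without random reporting, and Bracher and Held (2021) use second moments of endemic models under binomial reporting.

In this paper we prove a dichotomy. With observational over-dispersion alone, watching the epidemic until it ends yields at most three independent functions of the parameters, however many the model has. With both kinds of over-dispersion, the growth phase yields $R_0$ and the entire generation interval distribution, without contact tracing. We know of no earlier version of either statement.

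The explanation is that random reporting limits each count to bounded relative precision, so only features that persist over many time steps can be learned. Without transmission noise, log-incidence lies within a summable error of two straight lines. With it, each shock propagates through the generation interval, and the response is observed repeatedly.

Section 2 introduces the model and Section 3 derives three large population approximations. Section 4 proves the impossibility result (Theorem 1), the identification result (Theorem 2) and the consistency result (Theorem 3). Section 5 applies them to SEIR models, and Section 6 discusses limitations.

## 2 Model

### 2.1 Notation

Vectors are columns with entries $x^{(j)}$, $|x|$ is the $\ell^1$ norm, and inequalities are entrywise. We put $\eta(x)=x/|x|$ and $\eta(0)=0$. The spectral radius is $\operatorname{spr}$, and a non-negative matrix is *primitive* if some power is strictly positive. A sequence $(a_k)$ has generating function $a(\zeta)=\sum_k a_k\zeta^k$.

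Constants $C<\infty$, $\kappa\in(0,1)$ and $\delta\in(0,1/2)$ do not depend on $n$ or $t$ and may change between lines. Convergence is *geometric* if the error is $O(\kappa^t)$, where the implied constant, but not $\kappa$, may be random.

### 2.2 Latent compartmental model

A population of size $n$ is divided into a susceptible compartment, $m$ infected compartments and an absorbing removed compartment. At time $t$ there are $S_t$ susceptibles, and $x_t\in\mathbb N_0^m$ holds the infected counts. The model is specified by a probability vector $\alpha$, an infectivity vector $b\ge0$, and a column-substochastic matrix $P$ with $\operatorname{spr}(P)<1$.

Let $\xi_t$ be i.i.d. positive variables with mean one and variance $\tau^2$. Given $\xi_t$ and the past, individuals move independently at step $t$:

- a susceptible enters infected compartment $j$ with probability $\alpha^{(j)}\{1-\exp(-\xi_t b^\top x_{t-1}/n)\}$;
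- an individual in infected compartment $i$ is next in $j$ with probability $P^{(j,i)}$, and is removed with the remaining probability.

When $\xi_t\equiv1$ this is an instance of the latent model of Whitehouse (2025). Put
$$
M_t=P+\xi_t\alpha b^\top,\qquad M=P+\alpha b^\top,\qquad r_+=\operatorname{spr}(M),\qquad a_k=b^\top P^{k-1}\alpha\quad(k\ge1).
$$
The basic reproduction number is $R_0=\sum_k a_k$, and $(a_k/R_0)_{k\ge1}$ is the generation interval distribution. We consider two initial conditions.

- **(F) Fixed fraction.** The initial counts are $\operatorname{Mult}(n,\pi_0)$, where $\pi_0$ is fixed and gives positive mass to the susceptible compartment and each infected one.
- **(I) Index cases.** The vector $x_0\ne0$ is fixed, and everyone else is susceptible.

### 2.3 Over-dispersed observation model

Let $Z_t$ count the individuals who make one of a designated set of moves from infected compartments at step $t$, such as symptom onset or removal. Its conditional mean is $c^\top x_{t-1}$ for a vector $c\ge0$. We observe
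$$
y_t\sim\operatorname{Bin}(Z_t,q_t),
$$
where the $q_t\in(0,1]$ are i.i.d. and independent of the epidemic. The delay from infection to a counted move has kernel $d_k=c^\top P^{k-1}\alpha$ for $k\ge1$. We set $d_k=0$ for $k\le0$.

**Assumption 1.** The matrix $M$ is primitive, $b\neq0$, $c\ne0$, and $\mathbb E[\xi^2+\xi^{-\epsilon}+q^{-\epsilon}]<\infty$ for some $\epsilon>0$.

This is assumed throughout. The limit $\chi=\lim t^{-1}\log\|M_t\cdots M_1\|$ then exists almost surely and is constant (Furstenberg and Kesten, 1960). The model is *supercritical* if $\chi>0$. For $\xi\equiv1$ this means $R_0>1$.

Let $\mathcal E_n$ be the event of a major outbreak, meaning that at least $\log n$ individuals are ever infected. An estimator $\hat\psi_n$ is a function of $n$ and $y_{1:\infty}$, which covers every choice of horizon. It is *consistent for $\psi$ at $\theta$* if, for every $\varepsilon>0$,
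$$
\mathbb P_\theta\big(|\hat\psi_n-\psi(\theta)|>\varepsilon,\ \mathcal E_n\big)\to0 .
$$

#### 2.3.1 SEIR example

Take an exposed compartment and two infectious compartments that differ only in that entry to the first is reportable. With reportable fraction $\phi$,
$$
P=\begin{bmatrix}e^{-\rho}&0&0\\ \phi(1-e^{-\rho})&e^{-\gamma}&0\\ (1-\phi)(1-e^{-\rho})&0&e^{-\gamma}\end{bmatrix},\quad
\alpha=\begin{bmatrix}1\\0\\0\end{bmatrix},\quad
b=\begin{bmatrix}0\\ \beta\\ \beta\end{bmatrix},\quad
c=\begin{bmatrix}\phi(1-e^{-\rho})\\0\\0\end{bmatrix}.
$$
For $\phi=1$ we delete the third compartment and recover the usual SEIR model with $E\to I$ moves counted.

## 3 Large population approximations

All models in this section are supercritical.

### 3.1 The growth phase

Extend $(\xi_t,q_t)$ to $t\in\mathbb Z$. Hilbert's distance between positive vectors is
$$d_H(u,v)=\max_{i,j}\log\frac{u^{(i)}v^{(j)}}{u^{(j)}v^{(i)}}.$$
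Each $M_t$ is non-expansive for $d_H$. By Birkhoff's theorem, a strictly positive matrix has an image of finite diameter and is a strict contraction, with bounds depending only on the ratio of its largest and smallest entries (Seneta, 2006, Chapter 3).

Let $\Delta_{s,t}$ be the diameter of $\{M_t\cdots M_{s+1}u:u\ge0,\ u\neq0\}$. Choose $N_0$ with $M^{N_0}>0$ and split time into blocks of length $N_0$. Since
$$\min(1,\xi_t)M\le M_t\le\max(1,\xi_t)M,\tag{1}$$
a block on which all $\xi_t$ lie in $(1/K,K)$ contracts by a fixed factor. For large $K$ such blocks occur independently with positive probability. Hence
$$
\mathbb E\min(1,\Delta_{s,t})\le C\kappa^{t-s}.\tag{2}
$$
The constants are locally uniform in $(P,\alpha,b)$ and, for the weak topology, in the law of $\xi$.

As $s\to-\infty$ the nested images shrink to one positive ray, which is a function of $(\xi_j)_{j\le t}$. We may therefore choose positive vectors $z_t$ on these rays such that
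$$
z_t=M_tz_{t-1}\quad(t\in\mathbb Z),\qquad c^\top z_{-1}=1 .
$$
Define
$$
\iota_t=\xi_tb^\top z_{t-1},\qquad D_t=c^\top z_{t-1},\qquad Y_t=q_tD_t .
$$
Thus $D_0=1$, and the *ratio process* $(Y_{t+1}/Y_t)_{t\in\mathbb Z}$ is stationary. Almost surely $\log\xi_t$ and $\log q_t$ are $o(t)$. Using (1) over the last $N_0$ steps, each of $z_t^{(j)},\iota_t,D_t,Y_t$ is therefore $e^{\chi t+o(t)}$.

The *branching process* is obtained by making the number $N_t$ of new infections Poisson with mean $\xi_tb^\top x_{t-1}$. The next lemma is a version of classical results (Kesten and Stigum, 1966; Ball and Donnelly, 1995; see Grama et al., 2023, for random environments). We include a proof because we need the geometric rate.

**Lemma 1.** *Under (I), for small $\epsilon_0>0$, the epidemic and the branching process can be coupled to agree up to time $t_n=\lfloor\epsilon_0\log n\rfloor$ with probability tending to one. In the branching process, almost surely,*
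$$
x_t^{(j)}/z_t^{(j)},\qquad N_t/\iota_t,\qquad Z_t/D_t,\qquad y_t/Y_t
$$
*converge geometrically to a common limit $W$. Moreover $\mathbb P(W>0)>0$ and $\mathbb P(\mathcal E_n\,\triangle\,\{W>0\})\to0$.*

*Proof.* Put $\lambda_t=\xi_tb^\top x_{t-1}$ and give each individual an independent $\operatorname{Pois}(\lambda_t/n)$ number of contacts. The epidemic counts the contacted susceptibles and the branching process counts all contacts. These counts differ with probability at most $\lambda_t(n-S_{t-1}+\lambda_t)/n$. Second moments of the branching process grow at most exponentially, so the processes separate by time $t$ with probability at most $C^t/n$. This proves the first claim.

For the branching process write $x_t=M_tx_{t-1}+\varepsilon_t$, and condition on the sequence $\xi$. The mean of $x_t$ is at most $C_0z_t$, where $C_0=\max_j x_0^{(j)}/z_0^{(j)}$. Given $x_{t-1}$, each entry of $x_t$ is a sum of independent Bernoulli and Poisson variables, so its variance is at most its mean. Consequently $\varrho_t=\max_j|\varepsilon_t^{(j)}|/z_t^{(j)}$ has conditional mean $O(e^{-\chi t/3})$, and is almost surely $O(e^{-\chi t/4})$.

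Let $w_t^{(j)}=x_t^{(j)}/z_t^{(j)}$. Each entry of $w_t$ is within $\varrho_t$ of a convex combination of the entries of $w_{t-1}$. All entries are thus bounded by the conditionally integrable variable $C_0+\sum_t\varrho_t$. With $s=\lfloor t/2\rfloor$,
$$
\max w_t-\min w_t\le\min(1,\Delta_{s,t})\max w_s+2\sum_{j>s}\varrho_j .
$$
This tends to zero geometrically by (2) and Borel–Cantelli. All later entries lie within $\sum_{j>t}\varrho_j$ of $[\min w_t,\max w_t]$, so the entries converge geometrically to a common limit $W$.

The counts $N_t,Z_t,y_t$ have conditional means $\xi_tb^\top x_{t-1}$, $c^\top x_{t-1}$, $q_tc^\top x_{t-1}$, and variances no larger. The same noise bound gives their limits.

By dominated convergence, $\mathbb E[W\mid\xi]=\lim_t(M_t\cdots M_1x_0)^{(j)}/z_t^{(j)}$. This is positive, since the minimum over $j$ is non-decreasing in $t$ and positive at $t=N_0$. So $\mathbb P(W>0)>0$ from every non-zero initial state. By monotonicity this probability is bounded below over all such states.

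For each $s$, we have $W>0$ exactly when $\liminf_t|x_t|/\|M_t\cdots M_{s+1}\|>0$. The Markov property and Lévy's zero–one law now show that $W>0$ almost surely on survival. On extinction the total size is finite, while on $\{W>0\}$ the count $|x_{t_n}|$ grows like a power of $n$. The last claim follows. ∎

After time $t_n$ we let the two processes run conditionally independently.

### 3.2 The deterministic epidemic

In Sections 3.2 and 3.3 we take $\xi\equiv1$, so that $D_t=r_+^t$. The conditional mean of $U_{t+1}=(S_{t+1},x_{t+1})/n$ is $G(U_t)$, where
$$
G(s,\nu)=\big(se^{-b^\top\nu},\ P\nu+\alpha s(1-e^{-b^\top\nu})\big).
$$
Write $M(s)=P+s\alpha b^\top$ and $\mathcal D=\{(s,\nu):s>0,\ \nu>0,\ s+|\nu|\le1\}$.

At the fixed point $u_*=(1,0)$, the derivative of $G$ has the simple, strictly dominant eigenvalue $r_+$, with eigenvector $v=(-b^\top z_0/(r_+-1),\,z_0)$. In a suitable norm, on bounded sets,
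$$
\|G(u)-G(u')\|\le r_+\big(1+C\|u-u_*\|+C\|u'-u_*\|\big)\|u-u'\|.\tag{3}
$$

**Lemma 2.** *(a) For $u\in\mathcal D$ let $(s_t,\nu_t)=G^t(u)$. There are $s_\infty>0$ and $B(u)>0$ such that $r_-=\operatorname{spr}M(s_\infty)<1$ and, locally uniformly in $u$,*
$$
|\nu_t|+|s_t-s_\infty|\le Cr_-^t,\qquad \Big|\log\frac{c^\top\nu_{t-1}}{B(u)r_-^t}\Big|\le C\kappa^t .
$$
*(b) There is an analytic curve $\Phi:(0,\infty)\to\mathcal D$ with $\Phi(r_+w)=G(\Phi(w))$ and $\Phi(w)=u_*+wv+O(w^2)$ as $w\to0$. Along it, $s_\infty$ is the root in $(0,1)$ of $\log s=R_0(s-1)$. The amplitude $A(w)=B(\Phi(w))$ satisfies $A(r_+w)=r_-A(w)$.*

*(c) If $(P,\alpha,b,c)$ and $u$ depend analytically on a parameter, so do $r_+$, $r_-$ and $B$. The function $A$ is jointly analytic in the parameter and $w$.*

*Proof.* (a) We have $\sum_t\nu_t=(I-P)^{-1}\{\nu_0+\alpha(s_0-s_\infty)\}<\infty$. Hence $s_\infty=s_0\exp(-b^\top\sum_t\nu_t)>0$. Also
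$$M(s_{t+1})\nu_t\le\nu_{t+1}\le M(s_t)\nu_t .$$
Thus $\nu_t\ge M(s_\infty)^t\nu_0$, and $\nu_t\to0$ forces $r_-<1$.

Choose $t_0$ with $\operatorname{spr}M(s_{t_0})<1$. This inequality persists for nearby $u$, so $|\nu_t|+|s_t-s_\infty|\le C\kappa^t$ locally uniformly. Since $M(s_t)\le(s_t/s_\infty)M(s_\infty)$, for $k\le t$ we get
$$
M(s_\infty)^{t-k}\nu_k\le\nu_t\le(1+C\kappa^k)M(s_\infty)^{t-k}\nu_k .
$$
With $k=0$, the entries of $r_-^{-t}\nu_t$ are bounded above and away from zero. With $k=\lfloor t/2\rfloor$, the Perron–Frobenius theorem shows that successive terms of this sequence differ by $O(\kappa^t)$. This proves (a).

(b) We use Poincaré's construction. Put $u_{k,j}=G^j(u_*+wr_+^{-k}v)$. For small $|w|$, (3) and induction give $\|u_{k,j}-u_*\|\le2|w|\|v\|r_+^{j-k}$ for $j\le k$. Next, $u_{k+1,1}-u_{k,0}=O(|w|^2r_+^{-2k})$. Applying (3) $k$ times yields $u_{k+1,k+1}-u_{k,k}=O(|w|^2r_+^{-k})$.

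So $\Phi(w)=\lim_ku_{k,k}$ exists uniformly for small complex $w$, with the stated expansion and functional equation. The equation extends it to all $w>0$. Its entries are positive by the expansion, and their sum is at most one because $G$ does not increase $s+|\nu|$.

The quantity $\log s-R_0s-b^\top(I-P)^{-1}\nu$ is invariant under $G$, so it equals $-R_0$ along the curve. This identifies $s_\infty$. Finally, $B(G(u))=r_-B(u)$.

(c) Simple eigenvalues are analytic. The bounds in (b) hold uniformly for nearby complex parameters, with $|r_+|$ in place of $r_+$, so $\Phi$ is jointly analytic.

For the quantities in (a), fix a real parameter and a norm with $\|M(s_\infty)\|<1$. For nearby complex parameters and states near $(s_\infty,0)$, we have $\|\nu_{t+1}\|\le\kappa\|\nu_t\|$ and $|s_{t+1}-s_t|\le C\|\nu_t\|$. Orbits that come close enough therefore remain in this region and converge uniformly. Hence $s_\infty$ and $r_-$ are holomorphic.

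Moreover $\nu_{t+1}=\{M(s_\infty)+O(\kappa^t)\}\nu_t$, and $M(s_\infty)/r_-$ has uniformly bounded powers. By Gronwall's inequality $r_-^{-t}\nu_t$ is uniformly bounded. It converges for real parameters, so its limit is holomorphic by Vitali's theorem. ∎

### 3.3 The whole incidence curve

For non-negative sequences define
$$
\operatorname{dist}(Z,Z')=\sum_{t\ge1}\big|\log(1+Z_t)-\log(1+Z'_t)\big| .
$$
An epidemic started from index cases is known to follow a randomly shifted deterministic curve (Barbour and Reinert, 2013). We need a bound on relative errors, summed from the first case to extinction.

**Lemma 3.** *Let $\xi\equiv1$. Put*
$$
\bar Z_t=nBr_-^t\ \ \text{under (F)},\qquad \bar Z_t=\min\{Wr_+^t,\ nA(W/n)r_-^t\}\ \ \text{under (I)},
$$
*where under (F) the constants are those of the orbit started from $\pi_0$. Then $\operatorname{dist}(Z,\bar Z)=O_{\mathbb P}(1)$. Under (I) this holds on $\{W>0\}$.*

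*Proof.* Write $U_{t+1}=G(U_t)+\varepsilon_{t+1}$, where $\mathbb E[\|\varepsilon_{t+1}\|^2\mid U_t]\le C|x_t|/n^2$.

**Decay.** Suppose $U_0$ is within $n^{-\delta}$ of a point $u$ in a compact subset of $\mathcal D$. Let $(s_t,\nu_t)=G^t(u)$ and $r=r_-$. On $\mathbb R^m$ use the $\ell^1$ norm weighted by the left Perron vector of $M(s_\infty)$, so that $\|M(s_\infty)\|=r$. Define
$$
F_t=r^{-t}\|x_t/n-\nu_t\|,\qquad H_t=|S_t/n-s_t|,\qquad \sigma=\inf\{t:F_t>1\}.
$$
For $t<\sigma$ we have $|x_t|\le Cnr^t$, and the mean value theorem gives
$$
H_{t+1}\le H_t+Cr^tF_t+C\|\varepsilon_{t+1}\|,\qquad
F_{t+1}\le(1+Cr^t)F_t+CH_t+Cr^{-t}\|\varepsilon_{t+1}\| .
$$
Put $\bar F_t=\mathbb EF_{t\wedge\sigma}$ and $\bar H_t=\max_{j\le t}\mathbb EH_{j\wedge\sigma}$. The second inequality gives
$$\bar F_t\le C\{n^{-\delta}+t\bar H_t+(nr^t)^{-1/2}\}.$$
Substituting in the first gives $\bar H_{t+1}\le(1+Ctr^t)\bar H_t+Cr^{t/2}n^{-\delta}$. Therefore
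$$
\bar H_t\le Cn^{-\delta},\qquad \bar F_t\le C\{(1+t)n^{-\delta}+(nr^t)^{-1/2}\}.
$$

Let $t^*$ be the last time with $nr^t\ge K$. Since $\mathbb P(\sigma\le t^*)\le\bar F_{t^*}$, and $Z_t$ has conditional variance at most $c^\top x_{t-1}$,
$$
\mathbb P(\sigma\le t^*)+\mathbb E\sum_{t\le t^*}\frac{|Z_t-nc^\top\nu_{t-1}|}{nr^t}\,\mathbb I[t\le\sigma]\le CK^{-1/2}+o(1).
$$
For large $K$, Lemma 2(a) then bounds $\sum_{t\le t^*}|\log\{Z_t/(nBr^t)\}|$ by a constant, outside an event of probability $CK^{-1/4}+o(1)$. This sum dominates the corresponding part of $\operatorname{dist}$.

Fix $s'>s_\infty$ with $\operatorname{spr}M(s')<1$. Outside an event of probability $CK^{-1/2}+o(1)$, we have $|x_{t^*}|\le CK$ and $S_{t^*}\le ns'$. From such a state the conditional mean of $x_{t+1}$ is always at most $M(s')x_t$, so $\sum_{t>t^*}Z_t$ has conditional mean at most $CK$. Also $\sum_{t>t^*}nBr^t\le CK$.

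As $K$ is arbitrary, $\operatorname{dist}(Z,(nBr^t)_t)$ is tight, uniformly over these starting states. This proves case (F).

**Growth.** Under (I) let $r=r_+$ and $k=\lfloor\log n/\log r\rfloor$. Take $\epsilon_0$ small enough that $r^{t_n}\le\sqrt n$. By Lemma 1, times $t\le t_n$ contribute $O_{\mathbb P}(1)$ to the distance between $Z$ and $(Wr^t)_t$.

Now put $F_t=nr^{-t}\|U_t-\Phi(Wr^t/n)\|$. Lemma 1, the identity $n-S_t=|x_0|+\sum_{j\le t}N_j$ and the expansion of $\Phi$ give $F_{t_n}=O_{\mathbb P}(n^{-\delta})$.

Since $\mathbb Ex_t\le M^tx_0$, we have $\mathbb E\|U_t-u_*\|\le Cr^t/n$ and $\mathbb E\|\varepsilon_t\|\le Cr^{t/2}/n$. The product over $t\le k$ of the bracketed factors in (3) is therefore $O_{\mathbb P}(1)$, and
$$
\max_{t_n\le t\le k}F_t\le O_{\mathbb P}(1)\Big(F_{t_n}+\sum_{t_n<t\le k}nr^{-t}\|\varepsilon_t\|\Big)=O_{\mathbb P}(n^{-\delta}).
$$
Similarly $\sum_{t_n<t\le k}r^{-t}|Z_t-c^\top x_{t-1}|=O_{\mathbb P}(n^{-\delta})$.

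The mean counted flow out of the state $\Phi(w/r)$ is $we^{O(w)}$ for bounded $w>0$. So on $\{W>0\}$, uniformly for $t_n<t\le k$,
$$
|\log\{Z_t/(Wr^t)\}|\le O_{\mathbb P}(1)\,(r^{t-k}+n^{-\delta}),
$$
and these terms have sum $O_{\mathbb P}(1)$.

At time $k$ the state is within $O_{\mathbb P}(n^{-\delta})$ of $\Phi(Wr^k/n)$, where $W/r<Wr^k/n\le W$. Conditioning on $W$ does not change the later transition law. The decay argument thus compares $Z_t$, for $t>k$, with
$$nA(Wr^k/n)\,r_-^{t-k}=nA(W/n)\,r_-^t.$$
Both terms in the minimum defining $\bar Z$ are of order $n$ at $t=k$. Switching between them at $k$, instead of where they cross, changes the distance by $O_{\mathbb P}(1)$. ∎

## 4 Asymptotic estimation theory

### 4.1 Observational over-dispersion alone

**Assumption 2.** The reporting probability has a density $f$ of bounded variation which is positive on $(0,1)$.

This covers the truncated Gaussian model of Whitehouse (2025) and all bounded beta densities.

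**Lemma 4.** *Let Assumption 2 hold. For each $K$ there is $p_K>0$ such that, if two integer sequences satisfy $\operatorname{dist}(Z,Z')\le K$, their reports can be coupled so that $y_{1:\infty}=y'_{1:\infty}$ with probability at least $p_K$.*

*Proof.* Let $p_j$ be the law of a report from $j$ cases. For $j\le j'$ put
$$\Delta=\log\frac{1+j'}{1+j},\qquad \omega=\sum_y\min\{p_j(y),p_{j'}(y)\}.$$
It suffices to show $\omega\ge e^{-C_K\Delta}$ for $\Delta\le K$, and then couple independently over time.

Write $f(q)=\int\mathbb I[q\le x]\,\nu(dx)$ almost everywhere, for a finite signed measure $\nu$ on $[0,1]$. Then $p_j=\int p_j^x\,\nu(dx)$, where
$$
p_j^x(y)=\int_0^x\binom jy q^y(1-q)^{j-y}\,dq=\frac{\mathbb P\{\operatorname{Bin}(j+1,x)>y\}}{j+1}.
$$
Both $p_j^x$ and $p_{j'}^x$ have mass $x$, and $p_{j'}^x\ge e^{-\Delta}p_j^x$. Hence $1-\omega\le C\Delta$.

It remains to bound $\omega$ away from zero for $\Delta\le K$. Each $\omega$ is positive because $p_j(0)>0$. If $j\to\infty$ and $j'/j\to\lambda$, the display shows that, for almost every $u$,
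$$jp_j(\lfloor uj\rfloor)\to f(u),\qquad jp_{j'}(\lfloor uj\rfloor)\to f(u/\lambda)/\lambda.$$
Fatou's lemma gives $\liminf\omega>0$. ∎

**Theorem 1.** *Let $\xi\equiv1$. Let the initial condition and a reporting law satisfying Assumption 2 be fixed and known. Let $(P,\alpha,b,c)$ be a family of supercritical models depending analytically on $\theta$ in an open set $\Theta\subset\mathbb R^p$.*

*Let $\psi:\Theta\to\mathbb R$ be continuously differentiable and let $\hat\psi_n$ be any estimator. For Lebesgue almost every $\theta$ at which $\hat\psi_n$ is consistent,*
$$
\begin{aligned}
&\text{under (F):}&&\nabla\psi\in\operatorname{span}\{\nabla r_-,\nabla B\};\\
&\text{under (I):}&&\nabla\psi\in\operatorname{span}\{\nabla r_+,\nabla r_-,\nabla_\theta A(\theta,w)\}\quad\text{for almost every }w>0 .
\end{aligned}
$$
*In particular, if $p\ge3$ under (F), or $p\ge4$ under (I), every estimator of $\theta$ is inconsistent at almost every $\theta$.*

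*Proof.* Consider (I). Let $\mathcal B$ be the Borel set of pairs $(\theta,w)$ for which $\hat\psi_n$ is consistent at $\theta$ and the inclusion fails. Suppose it has positive measure. We construct two parameters with different values of $\psi$ whose data coincide with probability bounded below.

The map $J(\theta,w)=(w,r_+,r_-,A)$ is analytic, so its rank is locally constant outside a null set. Near any other point, $J$ is a function of a subvector $J_0$ of its components with independent gradients. If that point is in $\mathcal B$, then $(J_0,\psi)$ is a submersion nearby. Countably many such neighbourhoods cover $\mathcal B$ up to a null set, so we may assume that $\mathcal B$ lies in one of them.

We use the following result of Kesten and Stigum (1966). Suppose a supercritical multitype Galton–Watson process has a primitive mean matrix, finite variances, and a non-degenerate Perron-weighted offspring total for some type. Then the law of its normalized limit is absolutely continuous on $(0,\infty)$. Our branching process qualifies, since infectious types have Poisson offspring.

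Draw $\theta$ from a positive density on $\Theta$, and then draw $W$ from its law under $\theta$. By Fubini's theorem there is $L>0$ for which $\{(\theta,W/L)\in\mathcal B\}$ has positive probability. Given $k$, generate the coupled epidemic, with incidence $Z$, at population size
$$n=\lfloor Lr_+(\theta)^k\rfloor,$$
increased to $|x_0|$ if necessary. Condition on $(\theta,W/L)\in\mathcal B$. Then take a second copy $(\theta',W',Z')$, conditionally independent of the first given $J_0(\theta,W/L)$.

The law of $(\theta,W,\theta',W')$ does not depend on $k$. The pair $(J_0,\psi)$ has a joint density, so $\psi(\theta)\ne\psi(\theta')$ almost surely. On the other hand, the copies share $W$, $r_+$, $r_-$, $n$ and the value $A(\cdot,W/L)$. Since
$$
A(\theta,W/n)=r_-^{-k}A\big(\theta,\,W/L+O(1/n)\big),
$$
their sequences $\bar Z$ are at distance $O(n^{-1}\log n)$. Lemma 3, integrated over $\theta$, shows that $\operatorname{dist}(Z,Z')$ is tight as $k\to\infty$.

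Choose $K$ and $\varepsilon$ so that, for large $k$, with probability at least $1/2$ both $\operatorname{dist}(Z,Z')\le K$ and $|\psi(\theta)-\psi(\theta')|>2\varepsilon$. Couple the reports by Lemma 4. With probability at least $p_K/2$ the two estimates are then equal, and one of them errs by more than $\varepsilon$.

However, each copy has the original law conditioned on a fixed event of positive probability, on which $W>0$ and the estimator is consistent. By Lemma 1 and dominated convergence, both error probabilities tend to zero. This is a contradiction.

Under (F) the same proof applies with $J=(r_-,B)$, without $W$, and with $n\to\infty$ deterministic. The last claim follows by taking $\psi$ to be each coordinate of $\theta$. ∎

The two exponents in case (I) can be estimated. By Lemma 3, $\log(1+y_t)\le\log(1+\bar Z_t)+O_{\mathbb P}(1)$ uniformly in $t$, with equality up to $O_{\mathbb P}(1)$ along any deterministic sequence of times. The time $\hat t$ of the largest report is thus $\log n/\log r_++O_{\mathbb P}(1)$. With $j=\lfloor\sqrt{\log n}\rfloor$, the statistics $(y_{\hat t}/y_{\hat t-j})^{1/j}$ and $(y_{\hat t+j}/y_{\hat t})^{1/j}$ are then consistent for $r_+$ and $r_-$.

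### 4.2 Identification under mechanistic over-dispersion

**Assumption 3.** The diagonal of $P$ is positive, and $\xi$ is bounded neither above nor away from zero.

The first condition holds when every infected compartment has a geometric holding time. The second holds for gamma and log-normal noise of any positive variance.

**Theorem 2.** *Suppose two models satisfying Assumptions 1 and 3, possibly with different numbers of compartments, have ratio processes with the same law. Then they have the same*

1. *kernel $(a_k)$, and hence the same $R_0$ and generation interval distribution;*
2. *delay kernel $(d_k)$, up to a scale factor and a shift in $k$;*
3. *law of $q/\mathbb Eq$;*
4. *transmission variance $\tau^2$.*

*Proof.* Mark the second model with primes. Let $p_*>0$ be the least diagonal entry of $P$, so that $D_{t+1}\ge p_*D_t$.

By irreducibility of $M$, every compartment leads to the support of $b$, and is reached from the support of $\alpha$, along transitions of $P$. With the positive diagonal this gives
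$$
b^\top P^k>0,\qquad P^k\alpha>0\qquad(k\ge m-1).\tag{4}
$$

**Step 1: the reporting law.** We first cancel the unknown noise in a ratio of transforms and continue analytically. This device is taken from Gassiat et al. (2022). We then use the continuation to switch transmission off.

Let $\mu(u)=\mathbb Eq^u$, which is holomorphic for $\operatorname{Re}u>-\epsilon$. Fix $L$ and imaginary numbers $u_1,\dots,u_{L-1}$ with sum zero. Put
$$
\Gamma(\zeta,u)=\mathbb E\Big[D_L^{-\zeta}\prod_{t=1}^{L-1}D_t^{u_t}\Big].
$$
Since $D_L\ge p_*^L$, this is holomorphic for $\operatorname{Re}\zeta>0$ and continuous up to the boundary. For imaginary $\zeta$,
$$
\mathbb E\Big[(Y_0/Y_L)^\zeta\prod_tY_t^{u_t}\Big]=\mu(\zeta)\mu(-\zeta)\,\Gamma(\zeta,u)\prod_t\mu(u_t),
$$
and the left side is the same in both models. Dividing by the case $u=0$ gives, for small imaginary $\zeta$,
$$
\frac{\Gamma(\zeta,u)}{\Gamma(\zeta,0)}\prod_t\mu(u_t)=\frac{\Gamma'(\zeta,u)}{\Gamma'(\zeta,0)}\prod_t\mu'(u_t).\tag{5}
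$$
After clearing denominators, both sides are holomorphic in the half-plane and agree on a boundary interval. So (5) holds for all real $\zeta>0$.

For such $\zeta$, the ratio $\Gamma(\zeta,u)/\Gamma(\zeta,0)$ is an expectation under the law tilted by $D_L^{-\zeta}$. As $\zeta\to\infty$, $D_L$ converges in tilted probability to its essential infimum $D_*$.

Let $D_t^0=c^\top P^tz_{-1}$ be the flow with no infections from time $0$ on. The variables $\xi_0,\dots,\xi_{L-1}$ are independent of $z_{-1}$ and can be arbitrarily small, so $D_L^0\ge D_*$ almost surely. Also $D_{t+1}-D_{t+1}^0\ge p_*(D_t-D_t^0)\ge0$. Hence, for $0\le t\le L$,
$$
0\le D_t-D_t^0\le p_*^{-L}(D_L-D_*),\qquad p_*^L\le D_t\le p_*^{-L}D_L .
$$
Along a subsequence, the tilted laws of $D_{1:L-1}$ therefore converge to the law of a vector $\tilde D$ that is bounded above and away from zero. This limit obeys every linear recurrence obeyed by $D^0$. Define $\tilde D'$ likewise. Then (5) becomes
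$$
\mathbb E\prod_t\tilde D_t^{u_t}=\prod_t\omega(u_t)\cdot\mathbb E\prod_t(\tilde D'_t)^{u_t},\qquad \omega=\mu'/\mu,\tag{6}
$$
understood with denominators cleared. By analytic continuation, (6) holds for real $u_t>-\epsilon$ with sum zero.

Let $\sum_lp_lx^l$ be the product of the characteristic polynomials of $P$ and $P'$, with any power of $x$ divided out, so that $p_0\ne0$. Put $t_0=m+m'$. By Cayley–Hamilton, for $L>2t_0$,
$$\sum_lp_l\tilde D_{t_0+l}=\sum_lp_l\tilde D'_{t_0+l}=0.$$

Fix integers $k\ge1$ and $K>(k+1)/\epsilon$, and take $L=2t_0+K+1$. In (6), put exponent $k$ at $t_0$, add exponent $1$ at $t_0+l$, and put exponent $-(k+1)/K$ at each of the last $K$ indices. Multiply by $p_l$ and sum over $l$.

The left side vanishes. On the right, apart from a common positive factor, the term $l=0$ carries $\omega(k+1)$ and all other terms carry $\omega(k)\omega(1)$. The recurrence for $\tilde D'$ leaves
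$$p_0\{\omega(k+1)-\omega(k)\omega(1)\}=0.$$
Thus $\omega(k)=\omega(1)^k$. The bounded variables $q/\mathbb Eq$ and $q'/\mathbb Eq'$ have equal moments, and hence equal laws. This is item 3.

The characteristic function of $\log q$ is analytic near the real line, so its zeros are isolated. We may cancel it on a dense set from the joint characteristic functions of the log-ratios of $Y$. It follows that $(D_t)$ and $(D'_t)$ have the same law.

**Step 2: the delay.** Let $k_0\le m$ be the first index with $d_k>0$. The positive diagonal gives $d_k>0$ for all $k\ge k_0$. Let $\mathcal S_L$ be the support of the law of $\eta(D_0,\dots,D_L)$. We claim that
$$
\frac{d_{k_0+j}}{d_{k_0}}=\min\Big\{\frac{u_{j+1}}{u_1}:u\in\mathcal S_L,\ u_0=0<u_1\Big\},\qquad 0\le j<L.\tag{7}
$$
From $z_t=Pz_{t-1}+\alpha\iota_t$ we get
$$
D_t=c^\top P^{t+m}z_{-m-1}+\sum_{s=-m}^{t-1}d_{t-s}\,\iota_s .
$$
So $\mathcal S_L$ lies in the closed cone generated by finitely many non-negative vectors indexed by $0\le t\le L$. These are $((c^\top P^{t+m})^{(i)})_t$ for $i\le m$, and $(d_{t-s})_t$ for $-m\le s<L$.

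A generator of the first kind that vanishes at $t=0$ vanishes identically, because compartment $i$ then cannot reach the support of $c$ under $P$. A generator of the second kind vanishes at $t=0$ exactly when $s\ge1-k_0$. Among these, only $s=1-k_0$ is non-zero at $t=1$. Every ratio on the right of (7) is therefore at least the left side.

For equality take $s=1-k_0$. With positive probability, $\xi_s$ is as large as we please and $\xi_{s+1},\dots,\xi_L$ are as small as we please. In that limit the cohort infected at time $s$ accounts for the whole window. Hence $\eta((d_{t-s})_{t})\in\mathcal S_L$. This proves (7) and item 2.

**Step 3: the generation interval.** First we check that $\mathbb E|z_{-1}|^2<\infty$. Consider the product of the $K+2m$ matrices $M_s$ ending at $s=-1$. By (4), for each of the $K$ middle indices $s$, all its entries are at least $\xi_s/C$. Since $c^\top z_{-1}=1$,
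$$
|z_{-1}|\le C\prod_{\text{all }s}(1+\xi_s)\prod_{\text{middle }s}\xi_s^{-1/K},
$$
which is square integrable for $K\ge2/\epsilon$.

The matrices $\Sigma_t=\mathbb E[z_{t-1}z_{t-1}^\top]$, $t\ge0$, satisfy
$$
\Sigma_{t+1}=M\Sigma_tM^\top+\tau^2(b^\top\Sigma_tb)\,\alpha\alpha^\top .
$$
The matrix of this linear map dominates the primitive matrix $M\otimes M$, and differs from it because $\tau>0$. Its Perron root $\lambda$ therefore exceeds $r_+^2$. Moreover $\lambda^{-t}\Sigma_t$ converges to a positive eigenmatrix $\Sigma$. Iterating the eigenvalue equation gives
$$
\Sigma=\tau^2(b^\top\Sigma b)\sum_{k\ge1}\lambda^{-k}M^{k-1}\alpha\alpha^\top(M^\top)^{k-1}.\tag{8}
$$
With $h_k=c^\top M^{k-1}\alpha$, it follows that for $l\ge0$,
$$
\lambda^{-t}\,\mathbb E[D_tD_{t+l}]=\lambda^{-t}c^\top M^l\Sigma_tc\ \longrightarrow\ \tau^2(b^\top\Sigma b)\sum_{k\ge1}\lambda^{-k}h_kh_{k+l}.
$$
The law of $D$ thus determines $\lambda$. Through Fourier coefficients, it also determines $|h(\zeta)|^2$ on the circle $|\zeta|=\lambda^{-1/2}$, up to a constant factor.

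Expanding $M^{k-1}$ at the first infection gives $h_k=d_k+\sum_{j<k}a_jh_{k-j}$. So $h(\zeta)=d(\zeta)/\{1-a(\zeta)\}$. By Step 2, $|d(\zeta)|$ and $|d'(\zeta)|$ are proportional on the circle. Hence
$$\frac{1-a(\zeta)}{1-a'(\zeta)}$$
has constant modulus there.

The eigenvalue equation for $M$ gives $a(1/r_+)=1$. On the closed disc we then have $|a(\zeta)|\le a(\lambda^{-1/2})<1$, and likewise for $a'$. The ratio is therefore holomorphic and zero-free on the disc. By the maximum principle it is constant, and its value at zero is one. This proves item 1.

Finally, (8) gives $1=\tau^2\sum_k\lambda^{-k}(b^\top M^{k-1}\alpha)^2$. The sequence $b^\top M^{k-1}\alpha$ has generating function $a/(1-a)$, so item 4 follows. ∎

### 4.3 A consistent estimator

Identify a model $\theta$ with $(P,\alpha,b,c)$ and the laws of $\xi$ and $q$. Models converge if $m$ is eventually constant, the entries converge and the laws converge weakly. Let $\Theta$ be the union of increasing compact sets $\Theta_k$ of models satisfying Assumptions 1 and 3. For example, $\Theta$ may contain all such models, with any number of compartments, having gamma or log-normal $\xi$ and a bounded reporting density.

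List as $g_1,g_2,\dots$ all monomials in the entries of $\eta(y_1,\dots,y_L)$, for all $L\ge2$. Pad the list with constants so that $g_j$ has degree at most $j$ and depends only on $y_{1:j}$. Put
$$\bar g_j(\theta)=\mathbb E_\theta\, g_j(Y_{1:j}),\qquad \|\bar g\|=\sum_j2^{-j}|\bar g_j|.$$
The sequence $\bar g(\theta)$ determines the law of the ratio process.

> **Algorithm 1: moment matching on normalized windows**
>
> 1. Compute $\hat g_j=T^{-1}\sum_{t=0}^{T-j}g_j(y_{t+1:t+j})$, an empty sum being zero.
> 2. Find the least $k$ with $\min_{\theta\in\Theta_k}\|\bar g(\theta)-\hat g\|\le T^{-1/4}$.
> 3. Return a minimizer $\hat\theta$ over that $\Theta_k$. If there is no such $k$, return any fixed model.

**Theorem 3.** *Let the data come from a supercritical $\theta_0\in\Theta$ under (I). Let $T\to\infty$ with $T=o(\log n)$, truncating a longer record if necessary.*

*(a) Suppose $\psi$ depends only on the four objects in Theorem 2 and is continuous on each $\Theta_k$. Then $\psi(\hat\theta)$ is consistent at $\theta_0$. In particular, $R_0$ is estimated consistently, as is the generation interval distribution in total variation.*

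*(b) Suppose every $\Theta_k$ equals one family, continuously parameterized by a compact subset of $\mathbb R^p$, in which those four objects determine $\theta$. On its interior, suppose that $(P,\alpha,b,c)$ is $C^2$ with a fixed pattern of zeros, and that the densities of $\xi$ and $q$ are $C^2$ as maps into $L^1$. Then, for supercritical $\theta_0$ in a dense open subset of the interior,*
$$|\hat\theta-\theta_0|=O_{\mathbb P}(T^{-1/2})\quad\text{on }\mathcal E_n.$$

*Proof.* For positive windows, $|g_j(y)-g_j(y')|\le j\min\{1,d_H(y,y')\}$. Suppose we replace $z_{t-N}$ by the all-ones vector and rerun the recursion. By (2), this changes $g_j(Y_{t+1:t+j})$ by at most $Cj\kappa^N$ in $L^1$, locally uniformly in $\theta$. This has two consequences.

First, let $\bar g_j^N(\theta)$ be the expectation after the replacement. It involves finitely many noise variables and is continuous in $\theta$. Hence $\bar g$ is continuous.

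Second, the modified variable is independent of all noise up to time $t-N$. Values of $g_j$ at lag $l>j$ therefore have covariance at most $Cj\kappa^{l-j}$, and their time average has variance at most $Cj/T$.

Now use Lemma 1. With probability tending to one, $y_{1:T}$ agrees with the branching process. On $\{W>0\}$, replacing its reports by $Y$ changes $\hat g_j$ by $O(j/T)$, with an almost surely finite constant that is the same for all $j$. Thus
$$
\|\hat g-\bar g(\theta_0)\|=O_{\mathbb P}(T^{-1/2})\quad\text{on }\mathcal E_n .\tag{9}
$$

Let $k_*$ be the least $k$ with $\bar g(\theta_0)\in\bar g(\Theta_k)$. The earlier images are compact and omit $\bar g(\theta_0)$. By (9), the probability that $\mathcal E_n$ occurs and the algorithm does not select $k_*$ tends to zero. When it selects $k_*$,
$$
\|\bar g(\hat\theta)-\bar g(\theta_0)\|\le2\|\hat g-\bar g(\theta_0)\|.\tag{10}
$$
By Theorem 2, $\bar g(\theta)=\bar g(\theta_0)$ implies $\psi(\theta)=\psi(\theta_0)$. Compactness of $\Theta_{k_*}$ now gives (a). The map $\theta\mapsto(a_k)\in\ell^1$ is continuous because $\operatorname{spr}(P)<1$.

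For (b), we show that each $\bar g_j$ is $C^1$. After the replacement, and for fixed noise, each $D_t$ in the window is a positive combination of products of $O(N)$ positive $C^2$ functions of $\theta$. The first two derivatives of $\log D_t$ are thus $O(N)$ and $O(N^2)$. The joint density of the $O(N)$ noise variables obeys the same bounds in $L^1$. Also $g_j$ has bounded first and second derivatives in logarithmic coordinates.

So $\bar g_j^{N+1}-\bar g_j^N$ is locally $O(\kappa^N)$, with second derivatives $O(N^2)$. Taylor's formula with increment $\kappa^{N/2}$ bounds its gradient by $CN^2\kappa^{N/2}$. This is summable, so $\bar g_j$ is $C^1$.

The set where the gradients $\nabla\bar g_j$ span $\mathbb R^p$ is open. To see that it is dense, take a point in any open ball at which their span has maximal dimension. The dimension is constant near that point. If it were less than $p$, all the $\bar g_j$ would be constant along some curve. This is impossible, since $\bar g$ is injective by Theorem 2.

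For $\theta_0$ in this set, $|\theta-\theta_0|\le C\|\bar g(\theta)-\bar g(\theta_0)\|$ locally. Part (a), (9) and (10) complete the proof. ∎

## 5 Examples

We return to the SEIR model of Section 2.3.1, with $R_0>1$ and truncated Gaussian reporting, $q_t\sim\mathcal N_{[0,1]}(\mu_q,\sigma_q^2)$.

### 5.1 SEIR without transmission noise

Take $\phi=1$ and regime (F), the asymptotic regime of Whitehouse (2025). By Theorem 1, every estimator of $(\beta,\rho,\gamma)$ is inconsistent at almost every parameter value. This holds with $\mu_q,\sigma_q^2,\pi_0$ known and for any growth of $T$ with $n$. It applies to the exact maximum likelihood estimator and to posterior means, as well as to LawPAL. The SIR model in the simulations of that paper has two dynamic parameters, which is the most the theorem allows.

The failure can affect $R_0$ itself.

**Corollary 1.** *Under (I), with $\xi\equiv1$ and $\theta=(\beta,\rho,\gamma,\phi)$, every estimator of $R_0$ from the complete outbreak is inconsistent at almost every $\theta$.*

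*Proof.* The quantities $R_0,r_+,r_-$ do not depend on $\phi$. The amplitude is $A(\theta,w)=\phi A_1(w/\phi)$, where $A_1$ is the amplitude for $\phi=1$. If $\partial_\phi A$ vanished identically in $w$, then $A_1$ would be proportional to $w$. That contradicts $A_1(r_+w)=r_-A_1(w)$. By analyticity, $\partial_\phi A\ne0$ for almost every $w$. The inclusion in Theorem 1 would therefore require
$$\nabla R_0\in\operatorname{span}\{\nabla r_+,\nabla r_-\}.$$

Let $X_E=1/(1-e^{-\rho})$ and $X_I=1/(1-e^{-\gamma})$, so that $R_0=\beta X_I$. The eigenvalue equations are
$$
\begin{aligned}
\{1+(r_+-1)X_E\}\{1+(r_+-1)X_I\}&=R_0,\\
\{1+(r_--1)X_E\}\{1+(r_--1)X_I\}&=s_\infty R_0 .
\end{aligned}
$$
Here $s_\infty$ is a smooth function of $R_0$. Since $r_-<1<r_+$, these form a non-singular linear system for $X_E+X_I$ and $X_EX_I$. Where $\rho\ne\gamma$, the map $(\beta,\rho,\gamma)\mapsto(r_+,r_-,R_0)$ thus has a smooth local inverse. Its three gradients are independent there, so the inclusion fails. ∎

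### 5.2 SEIR with transmission noise

Now give the same model gamma or log-normal transmission noise. By (1), $\chi\ge\log r_++\mathbb E\log\min(1,\xi)$, so the model remains supercritical when $\tau>0$ is small. We have
$$
d_2/d_1=e^{-\rho},\qquad a_2=\beta(1-e^{-\rho}),\qquad a_3/a_2=e^{-\rho}+e^{-\gamma}.
$$
Theorem 3(a) therefore gives consistent estimators of $\beta,\rho,\gamma$ and $R_0$ from the growth phase, with $\phi,\tau^2,\mu_q,\sigma_q^2$ all unknown.

The law of $q/\mathbb Eq$ has upper endpoint $1/\mathbb Eq$, so it determines $(\mu_q,\sigma_q^2)$. For $\phi=1$, Theorem 3(b) then gives the generic rate $T^{-1/2}$ for all of $(\beta,\rho,\gamma,\mu_q,\sigma_q^2,\tau^2)$.

## 6 Discussion and limitations

The two kinds of over-dispersion have opposite effects on what one outbreak can reveal. Under random reporting alone, the curvature of the epidemic curve and its demographic fluctuations do not support consistent estimation, whatever the population size. Transmission noise keeps the relative fluctuations of incidence of order one, and their dependence over time identifies the generation interval. This gain comes from noise in the epidemic itself and cannot be obtained by adding noise to the fitted model.

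The positive result is asymptotic in a growth phase of length of order $\log n$, so it does not promise precise estimates at realistic population sizes. Algorithm 1 establishes estimability, and we make no claim about its statistical or computational efficiency.

Some conditions on the noise are necessary in Theorem 2. Suppose that $m=1$ and $\xi$ is bounded away from zero. For small $\varepsilon$, replacing $(P,b,\xi)$ by $(P+\varepsilon b,\,(1-\varepsilon)b,\,(\xi-\varepsilon)/(1-\varepsilon))$ preserves every $M_t$, and hence the ratio process, while changing any $R_0\neq1$. Serial dependence must also be restricted, since an arbitrary sequence $\xi_t$ can reconcile a positive infection curve with any kernel.

Primitivity excludes infected compartments that cannot lead to further transmission. Infections can be counted directly by adding a compartment occupied for exactly one step. Theorem 1 allows this, but Assumption 3 does not. We have not treated interventions, open populations, or regime (F) with transmission noise. Nor have we decided whether the LawPAL maximizer is consistent in the two-parameter models that Theorem 1 permits. A fast approximate likelihood that recovers the information identified in Theorem 2 would be a natural next step.
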